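# The cost of additive decomposition of the Oseen equations into diffusion-dominated subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many subproblem solves are needed to synthesize a solver for the Oseen equations with small viscosity ν and a smooth enclosed wind. A decomposition method works in rounds of concurrent inexact solves, coupled by differential operators of order at most two. Its subproblems have anisotropy at most Λ and Péclet number at most R, where Λ, R ≤ 1/ν. Let $k_*=(\sqrt{\nu\Lambda}+\nu R)^{-1}$. If the coefficients used by the method are polynomials of bounded degree on one small cube, and the solver tolerance is a power of ν, then order $k_*/\log(1/\nu)$ rounds are necessary, however the subproblems are chosen. For a fixed positive reaction coefficient and Λ ≥ 2, $O(k_*+\log(1/\nu))$ rounds per digit suffice. For polynomial winds this determines the optimal cost up to logarithms. The upper bound rests on an optimization-based decomposition into $O(\log(1/\nu))$ symmetric positive definite subproblems, and also holds for finite elements with $h\le c\nu$. Finally, for bounded Λ and R and arbitrary measurable coefficients prescribed in advance, $\nu^{-1/4}$ inexact solves in two dimensions and $\nu^{-1/3}$ in three remain necessary, up to logarithms.

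*Keywords:* Optimization, additive decomposition, Oseen equations, Péclet number, lower bounds.

## 1. Introduction

Additive decomposition builds a solver for a hard problem from solvers for easier problems posed on the same domain. We bound the cost of this construction from above and below for the Oseen equations at small viscosity ν.

Our starting point is the work of Bochev and Ridzal [1, 2]. They write an advection-dominated operator as a sum of diffusion-dominated ones and reconnect the pieces through a virtual control. Their goal is a convergence rate that is independent of the mesh and at most mildly dependent on ν. In [1] they examine this dependence experimentally and leave the tuning of the splitting open. This raises a basic question: can *any* choice of such subproblems, reconnected by *any* iteration, reach the goal?

We describe a subproblem by the anisotropy Λ of its diffusion tensor and by its Péclet number R. A method may solve any number of subproblems concurrently, each to relative tolerance δ, and may form new right hand sides by applying differential operators of order at most two to earlier answers. The cost turns out to be governed by

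$$k_*=\frac{1}{\sqrt{\nu\Lambda}+\nu R},\qquad 1\le\Lambda,R\le 1/\nu .$$

We prove three results for a $C^3$ divergence-free wind tangent to the boundary of a $C^2$ domain or a convex polytope.

First, a method whose coefficients are polynomials of degree $q$ on one small cube needs at least $ck_*/((q+1)\log(1/\nu\delta))$ rounds to reach a fixed accuracy (Theorem 4). This holds for every nonzero wind, with or without reaction, and for fully adaptive methods.

Second, for fixed positive reaction, Λ ≥ 2 and δ ≤ cν, $O(k_*+\log(1/\nu))$ rounds per digit suffice (Theorem 3). For polynomial winds the two bounds match up to logarithms. Nearly isotropic diffusion-dominated subproblems therefore cannot reach the goal, but strongly anisotropic ones can. With Λ = 1/ν we need only $O(\log(1/\nu))$ rounds of $O(\log(1/\nu))$ *symmetric positive definite* solves per digit, also on meshes with $h\le c\nu$.

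Third, rough coefficients do not remove the obstruction. For bounded Λ and R, and measurable coefficients that do not depend on the right hand side, $\nu^{-(d-1)/(2d)}$ solves are necessary in dimension $d$, up to logarithms of ν and δ (Theorem 5).

Two special cases of the upper bound are classical. With positive reaction, preconditioning by the symmetric part [4, 5] takes $O(\nu^{-1/2})$ steps, and defect correction with artificial viscosity [6] takes $O(1/\nu R)$. The dependence on Λ appears to be new. Augmented Lagrangian methods [7, 8] are robust in experiments, but require a special solver for an advection-dominated block. Symmetric preconditioners for the normal equations are studied in [9]. Our formulation uses the replicas of Lions and Pironneau [3]. Its norm is a computable relative of the interpolation norms of Sangalli [10] and of the norm used for constant wind in [11]. The proof of stability is a dyadic form of interpolation between an operator and its adjoint [12].

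Lower bounds for linear systems and for splitting methods are usually obtained by hiding the operator from the algorithm [13, 14, 15]. Here the operator is fixed and known, and only the solver errors are adversarial. We show that these errors can confine all iterates to a small cube, which the true solution leaves. The tools are the Combes–Thomas argument [16, 17] and, for rough coefficients, localization ideas from [18, 19] combined with Warren's counting method [20].

Section 2 fixes the abstract setting. Section 3 introduces the decomposition and Section 4 solves the resulting optimization problem. Section 5 applies these results to the Oseen equations. Section 6 contains the lower bounds.

## 2. Abstract setting

Let $V\subset H\subset V^*$ be a Gelfand triple of real Hilbert spaces, and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $H$. We identify bilinear forms with operators $V\to V^*$ and seek $u\in V$ such that

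$$Bu=f,\qquad B=S+N. \tag{1}$$

Here $S$ is symmetric, continuous and coercive, and $N$ is skew-symmetric. We assume that there are numbers $0<\gamma\le1$ and $0<\nu\le1/2$, and a linear map $G$ from $V$ into a Hilbert space, with

$$\gamma\|v\|^2\le S(v,v),\qquad \nu\|Gv\|^2\le S(v,v),\qquad |N(w,v)|\le\|Gw\|\,\|v\|. \tag{2}$$

We also assume that

$$\|G(S\pm N+\lambda)^{-1}g\|\le M\|g\|\qquad\forall g\in H,\ \lambda\ge0. \tag{3}$$

In the application $G$ is the streamline derivative.

For a coercive form $D$ we write $\|v\|_D^2=D(v,v)$ and denote the dual norm by $\|\cdot\|_{D*}$. Given $0<\delta\le1/2$, a *δ-solution* of $Dw=g$ is any $w\in V$ with

$$\|g-Dw\|_{D*}\le\delta\|g\|_{D*}. \tag{4}$$

## 3. Optimization-based splitting into symmetric subproblems

Fix a splitting parameter $\Theta\ge1$. Let $J=\lceil\log_2(1/\gamma\nu)\rceil$ and $\lambda_j=2^j\gamma$, and define

$$D_j(w,v)=S(w,v)+\frac{(Gw,Gv)}{\Theta^2\lambda_j}+\lambda_j(w,v),\qquad j=0,\dots,J. \tag{5}$$

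We abbreviate the associated norms by $\|\cdot\|_j$ and $\|\cdot\|_{j*}$. Each $j$ gives a splitting $B=D_j+(B-D_j)$, and we use all of them at once:

$$\min_{u_0,\dots,u_J,\theta\in V}\ \frac12\sum_{j=0}^J\|u_j-\theta\|_j^2\quad\text{subject to}\quad D_ju_j+(B-D_j)\theta=f,\quad j=0,\dots,J. \tag{6}$$

### 3.1. Equivalence with the original problem

Let $P=\sum_jD_j^{-1}$ and $\|v\|_X^2=\langle P^{-1}v,v\rangle$. The dual norm is

$$\|g\|_{X*}^2=\langle g,Pg\rangle=\sum_j\|g\|_{j*}^2 .$$

The constraints in (6) read $D_j(u_j-\theta)=f-B\theta$, so the objective equals $\frac12\|f-B\theta\|_{X*}^2$. Hence (6) has the unique solution $u_0=\dots=u_J=\theta=u$. As in [1], no control penalty is needed.

We will use the following standard identity.

**Lemma 1.** *For every $v\in V$, $\ \|v\|_X^2=\min\{\sum_j\|v_j\|_j^2:\ \sum_jv_j=v\}$.*

*Proof.* Let $g=P^{-1}v$, so that $\|g\|_{X*}=\|v\|_X$. For any decomposition of $v$,

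$$\|v\|_X^2=\sum_j\langle g,v_j\rangle\le\|v\|_X\Big(\sum_j\|v_j\|_j^2\Big)^{1/2}.$$

Equality holds for $v_j=D_j^{-1}g$. □

### 3.2. Uniform weak coercivity

**Theorem 1.** *Assume (2) and (3). Then*

$$\kappa_1^{-1}\|v\|_X\le\|Bv\|_{X*}\le\kappa_2\|v\|_X\qquad\forall v\in V,$$

*where $\kappa_1=8+M^2/\Theta^2$ and $\kappa_2=J+1+6\Theta$.*

*Proof.* Let $v=\sum v_i$ and $w=\sum w_j$. By (2),

$$|N(v_i,w_j)|\le\Theta(\lambda_i/\lambda_j)^{1/2}\|v_i\|_i\|w_j\|_j .$$

By skew-symmetry the same holds with the ratio inverted. Therefore

$$|B(v_i,w_j)|\le\big(1+\Theta\,2^{-|i-j|/2}\big)\|v_i\|_i\|w_j\|_j .$$

The symmetric matrix in parentheses has row sums at most $\kappa_2$. The upper bound now follows from Lemma 1.

For the lower bound set $\lambda_{-1}=0$ and $\mu=6+M^2/\Theta^2$. Fix $j\ge0$ and $\lambda\in\{\lambda_{j-1},\lambda_j\}$. For $g\in H$, the function $w=(S\pm N+\lambda)^{-1}g$ satisfies $S(w,w)+\lambda\|w\|^2=(g,w)$. Since $\gamma+\lambda\ge\lambda_j/2$, we get $\|w\|\le2\|g\|/\lambda_j$ and $S(w,w)\le2\|g\|^2/\lambda_j$. Together with (3) this gives the first of the bounds

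$$\|(S\pm N+\lambda)^{-1}g\|_j\le\sqrt{\mu/\lambda_j}\,\|g\|,\qquad\|(S\pm N+\lambda)^{-1}g\|\le\sqrt{\mu/\lambda_j}\,\|g\|_{j*}. \tag{7}$$

The second holds for all $g\in V^*$ and follows by duality.

Now let $g=Bv$. The resolvent identity gives $v=\sum_{j=0}^Jv_j+w$, where

$$v_j=(\lambda_j-\lambda_{j-1})(B+\lambda_{j-1})^{-1}(B+\lambda_j)^{-1}g,\qquad w=(B+\lambda_J)^{-1}g .$$

Applying both bounds in (7) yields $\|v_j\|_j\le\mu\|g\|_{j*}$. Since $\lambda_J\ge1/\nu$, (2) gives

$$\|w\|_J^2\le2S(w,w)+\lambda_J\|w\|^2\le2\langle g,w\rangle,$$

so $\|w\|_J\le2\|g\|_{J*}$. Adding $w$ to $v_J$ and using Lemma 1, we obtain $\|v\|_X\le(\mu+2)\|g\|_{X*}$. □

## 4. Solution of the optimization problem

The preconditioned reduced Hessian of (6) is $\mathcal H=PB^TPB$. It is self-adjoint in the inner product of $X$, and by Theorem 1 its spectrum lies in $[\kappa_1^{-2},\kappa_2^2]$. We apply the Chebyshev iteration with inexact solves; compare [21].

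Let $T_i$ and $U_i$ be the Chebyshev polynomials of the first and second kind, and put

$$\kappa=\kappa_1\kappa_2,\qquad z=\frac{\kappa^2+1}{\kappa^2-1},\qquad\omega=\frac2{\kappa_2^2-\kappa_1^{-2}},\qquad t_i=T_i(z).$$

Let $r_i$ be the value of $PB^TP(f-B\theta_i)$ obtained when every solve with a $D_j$ is replaced by a δ-solution. Computing it takes two rounds of $J+1$ concurrent solves. The iteration is

$$t_1\theta_1=z\theta_0+\omega r_0,\qquad t_{i+1}\theta_{i+1}=2t_i(z\theta_i+\omega r_i)-t_{i-1}\theta_{i-1}. \tag{8}$$

**Theorem 2.** *Assume (2), (3) and $\delta\le(16\kappa)^{-2}$. For $k=\lceil2\kappa\rceil$,*

$$\|u-\theta_k\|_X\le\tfrac1{10}\|u-\theta_0\|_X .$$

*Proof.* By (4) and Lemma 1, an inexact application of $P$ to $g$ has error at most $\delta\|g\|_{X*}$ in the norm of $X$. Hence

$$\|r_i-\mathcal H(u-\theta_i)\|_X\le3\delta\kappa_2^2\|u-\theta_i\|_X .$$

Let $Z=z-\omega\mathcal H$, whose spectrum lies in $[-1,1]$, and let $y_i=t_i(u-\theta_i)$. Then $y_1=Zy_0+\xi_0$ and $y_{i+1}=2Zy_i-y_{i-1}+\xi_i$, with $\|\xi_i\|_X\le13\delta\|y_i\|_X$. Consequently

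$$y_n=T_n(Z)y_0+\sum_{i<n}U_{n-1-i}(Z)\xi_i .$$

We have $|U_i|\le i+1$ on $[-1,1]$ and $26\delta k^2\le1$. Induction therefore gives $\|y_n\|_X\le2\|y_0\|_X$ for $n\le k$. Finally, $t_k\ge\frac12\big(\frac{\kappa+1}{\kappa-1}\big)^k\ge e^4/2>20$. □

## 5. Application to the Oseen equations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded $C^2$ domain or a convex polytope. We consider

$$-\nu\Delta u+b\cdot\nabla u+\gamma u+\nabla p=f,\quad\nabla\cdot u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{9}$$

with $f\in L^2(\Omega)^d$, $0<\nu\le1/2$ and $0\le\gamma\le1$. The wind $b\in C^3(\overline\Omega)^d$ is divergence-free, tangent to $\partial\Omega$, and scaled so that $\max|b|=1$. It may recirculate in any way. A positive γ arises from an implicit time step of length $1/\gamma$. Unless stated otherwise, $c$ and $C$ depend only on Ω, $b$ and the constants in (11) below.

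### 5.1. Variational formulation and discretization

Let $V$ consist of the divergence-free fields in $H_0^1(\Omega)^d$, and let $H$ be its closure in $L^2$. Then (9) takes the form (1) with

$$S(w,v)=\nu(\nabla w,\nabla v)+\gamma(w,v),\qquad N(w,v)=(b\cdot\nabla w,v),\qquad Gv=b\cdot\nabla v,$$

and (2) holds when $\gamma>0$. On these domains the solution $w\in V$ of the Stokes problem $(\nabla w,\nabla v)=(y,v)$, $v\in V$, satisfies [22, 23]

$$\|w\|_{H^2}\le C\|y\|. \tag{10}$$

To discretize, we replace $V$ by a finite-dimensional space $V^h\subset H_0^1(\Omega)^d$ of discretely divergence-free fields. We assume that

$$\|w-w^h\|_{H^1}\le Ch\|y\|,\qquad\inf_{v^h\in V^h}\|v-v^h\|\le Ch\|\nabla v\|\quad\forall v\in V, \tag{11}$$

where $w^h$ is the discrete Stokes solution. These are standard estimates for stable pairs, such as Taylor–Hood elements on a convex polytope [22]. We include the continuous problem as the case $h=0$, $V^0=V$.

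The next lemma supplies (3). Its key point is that the Lie bracket with $b$ preserves both incompressibility and the no-slip condition.

**Lemma 2.** *There are $c,C>0$ with the following property. If $0\le h\le c\nu$, $\lambda\ge0$, $g\in L^2(\Omega)^d$, and $w^h\in V^h$ solves $(S\pm N+\lambda)w^h=g$ on $V^h$, then*

$$\|b\cdot\nabla w^h\|\le C(\|g\|+\|w^h\|).$$

*In particular, for $\gamma>0$ condition (3) holds with $M\le C/\gamma$.*

*Proof.* Testing with $w^h$ gives $(\gamma+\lambda)\|w^h\|\le\|g\|$. Let Π be the $L^2$ projection onto the closure of $V^h$, and define $y$ by

$$\nu y=\Pi(g\mp b\cdot\nabla w^h)-(\gamma+\lambda)w^h. \tag{12}$$

Then $w^h$ is the discrete Stokes solution with force $y$. Let $w$ be the continuous one, and put

$$z=b\cdot\nabla w-w\cdot\nabla b,\qquad\rho=h\|y\|+\|w^h\| .$$

By (10) and (11),

$$\|z\|_{H^1}\le C\|y\|,\qquad\|w\|+\|b\cdot\nabla w^h-z\|\le C\rho .$$

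The field $z$ is divergence-free because $b$ and $w$ are. Its trace vanishes because $w=0$ on $\partial\Omega$ and $b$ is tangential. Thus $z\in V$ and $(y,z)=(\nabla w,\nabla z)$. The only term of $(\nabla w,\nabla z)$ with second derivatives of $w$ is $\frac12\int b\cdot\nabla|\nabla w|^2=0$. Hence

$$|(y,z)|\le C\|\nabla w\|^2=C(y,w)\le C\rho\|y\|,$$

and so $|(y,b\cdot\nabla w^h)|\le C\rho\|y\|$.

Multiplying (12) by $y$ now gives $\nu\|y\|\le2\|g\|+C\rho$. For $h\le c\nu$ we absorb the term $Ch\|y\|$ and obtain

$$\nu\|y\|+\rho\le C(\|g\|+\|w^h\|).$$

By (12), $\|\Pi(b\cdot\nabla w^h)\|\le\nu\|y\|+2\|g\|$. By (11),

$$\|(I-\Pi)(b\cdot\nabla w^h)\|\le C\rho+\|(I-\Pi)z\|\le C\rho .$$

Adding the last two bounds proves the lemma. □

### 5.2. Decomposition methods

A *subproblem of type* $(\Lambda,R)$ is a form

$$D(w,v)=\sum_{i=1}^d(a\nabla w_i,\nabla v_i)+(\beta\cdot\nabla w,v)+\alpha(w,v),\qquad w,v\in V .$$

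Here $a(x)$ is a measurable symmetric matrix, $\beta(x)$ is divergence-free, $\alpha\ge0$ is constant, and for some $\sigma>0$

$$\sigma I\le a\le\Lambda\sigma I,\qquad|\beta|\le R\sigma .$$

The form $B$ itself has type $(1,1/\nu)$. A *local form* is

$$L(w,v)=\sum_{|i|,|j|\le1}(c_{ij}\partial^iw,\partial^jv),$$

where $i,j$ are multi-indices and the $c_{ij}$ are bounded matrix fields.

**Definition 1.** A *decomposition method* of type $(\Lambda,R)$ and tolerance δ proceeds in rounds. In each round it poses finitely many problems $Dw=g$, where $D$ has type $(\Lambda,R)$ and

$$g=tf+\sum_iL_iw_i. \tag{13}$$

Here $t\in\mathbb R$, the $L_i$ are local forms, and the $w_i$ are answers from earlier rounds. The method receives a δ-solution of each problem. Its output $\tilde u$ is a linear combination of the answers. All its choices may depend arbitrarily on the data and on earlier answers.

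The method *guarantees* an error bound if the bound holds whichever δ-solutions it receives. It has *degree $q$ on a set $Q$* if the coefficients of all its forms are polynomials of degree at most $q$ on $Q$.

**Remark 1.** In exact arithmetic, the velocities computed in [1, Section 6] come from a scheme of this form. The Riesz map cancels from the preconditioned iteration, and all right hand sides have zero continuity component. Up to sign, the subproblems are a Stokes problem and an Oseen problem of type $(1,1/\sigma)$, where σ is the splitting parameter of [1].

### 5.3. The upper bound

**Theorem 3.** *Fix $\gamma\in(0,1]$. There are $c,C>0$, depending also on γ, with the following property. Let $2\le\Lambda\le1/\nu$, $1\le R\le1/\nu$, $\delta\le c\nu$ and $0<\varepsilon\le1/2$. Then some decomposition method of type $(\Lambda,R)$ and tolerance δ guarantees $\|u-\tilde u\|\le\varepsilon\|f\|$ for all $f$ after at most*

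$$C\big(k_*+\log(1/\nu)\big)\log(1/\varepsilon)$$

*rounds, each with at most $C\log(1/\nu)$ solves. Its coefficients are polynomials of degree at most two in the components of $b$. The same holds for the discrete problem on $V^h$ when $h\le c\nu$.*

*Proof.* We give two methods and use the faster one. This suffices because $\min\{(\nu\Lambda)^{-1/2},(\nu R)^{-1}\}\le2k_*$.

For the first, take $\Theta=(\gamma\nu(\Lambda-1))^{-1/2}\ge1$. The form $D_j$ has $\beta=0$ and $a=\nu I+bb^T/(\Theta^2\lambda_j)$, so $\nu I\le a\le\Lambda\nu I$. Theorem 1 and Lemma 2 give $\kappa_1\le C$ and

$$\kappa\le C\big(\log(1/\nu)+(\nu\Lambda)^{-1/2}\big)\le C\nu^{-1/2}.$$

Thus Theorem 2 applies for $\delta\le c\nu$. Since $\sum_j\lambda_j^{-1}\le2/\gamma$, Lemma 1 gives $\|v\|\le\sqrt{2/\gamma}\,\|v\|_X$. By duality, $\|f\|_{X*}\le\sqrt{2/\gamma}\,\|f\|$. Starting from zero, $n$ cycles of (8) therefore leave an $L^2$ error of at most $(2\kappa_1/\gamma)10^{-n}\|f\|$. Each cycle takes $2\lceil2\kappa\rceil$ rounds.

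The second method is defect correction. Let $s=1/(\nu R)\ge1$ and $D=sS+N$, which has type $(1,R)$. Starting from zero, add to θ a δ-solution of $Dw=f-B\theta$. With an exact solve, the error $e=u-\theta$ becomes $(s-1)D^{-1}Se$. We have

$$\|D^{-1}g\|_S\le s^{-1}\|g\|_{S*},\qquad\|Be\|_{S*}\le\big(1+(\gamma\nu)^{-1/2}\big)\|e\|_S .$$

Each inexact step thus multiplies $\|e\|_S$ by at most

$$1-\frac1s+\frac{\delta}{s}\big(1+(\gamma\nu)^{-1/2}\big)\le1-\frac1{2s}.$$

Since $\|e\|\le\gamma^{-1/2}\|e\|_S$ and $\|u\|_S\le\gamma^{-1/2}\|f\|$, it suffices to take $Cs\log(1/\varepsilon)$ rounds. □

## 6. Lower bounds

This section concerns the continuous problem and allows $\gamma=0$. Choose any point of Ω at which $b\ne0$, and take coordinates in which it is the origin and $b(0)=|b(0)|e_1$. Constants may depend on this point. Put

$$K=\nu^{-1/2},\qquad Q_t=(-t,t)^d,\qquad Q=Q_\ell,$$

where ℓ is small and independent of ν, and $\overline Q_{2\ell}\subset\Omega$. Constants do not depend on ℓ until it is fixed.

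### 6.1. Solutions that leave a cube

Near the origin the flow of $b$ has $C^3$ first integrals $\varphi=(\varphi_2,\dots,\varphi_d)$, defined by $b\cdot\nabla\varphi_i=0$ and $\varphi_i=x_i$ on $\{x_1=0\}$. On $Q_{2\ell}$ they satisfy $\nabla\varphi_i=e_i+O(\ell)$. We write $\operatorname{curl}\psi=\partial_2\psi\,e_1-\partial_1\psi\,e_2$. For a $C^3$ function $\Psi(y_2,\dots,y_d)$ we set

$$\Psi^\sharp=\sum_{j=0}^3K^{1-j}\,|\nabla^j\Psi|\circ\varphi .$$

**Lemma 3.** *For every $c_1>0$ there are $\ell_0,C>0$ with the following property. Let $1/K\le\ell\le\ell_0$, let $f$ vanish outside $Q$, and suppose that*

$$\big(f,\operatorname{curl}(\Psi\circ\varphi)\big)\ge c_1\|f\|\,\|\Psi^\sharp\|_{Q_{2\ell}}>0 \tag{14}$$

*for some Ψ. Then the solution of (9) satisfies $\|u\|+\ell\|f\|\le C\|u\|_{\Omega\setminus Q}$.*

*Proof.* Take $\zeta\in C_c^\infty(Q_{2\ell})$ with $\zeta=1$ on $Q$ and $|\nabla^j\zeta|\le C\ell^{-j}$ for $j\le3$. Let $z=\operatorname{curl}(\zeta\,\Psi\circ\varphi)\in V$. Since $\nu K^2=1$ and $K\ell\ge1$, we have $|z|+\nu|\Delta z|\le C\Psi^\sharp$. The commutator of $b\cdot\nabla$ and curl has order one, and $b\cdot\nabla(\Psi\circ\varphi)=0$. Hence

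$$b\cdot\nabla z=\operatorname{curl}\big((b\cdot\nabla\zeta)\,\Psi\circ\varphi\big)+O(\Psi^\sharp).$$

The first term vanishes on $Q$ and is $O(\Psi^\sharp/\ell)$ elsewhere. From (14) and $(f,z)=(u,-\nu\Delta z-b\cdot\nabla z+\gamma z)$ we conclude that

$$\ell\|f\|\le C\big(\ell\|u\|+\|u\|_{\Omega\setminus Q}\big). \tag{15}$$

Next, integration by parts gives

$$\int b\cdot\nabla(x_1\zeta)\,|u|^2=-2\int x_1\zeta\;u\cdot(b\cdot\nabla u).$$

The weight on the left is bounded by $C$, and for small ℓ it is at least $|b(0)|/2$ on $Q$. By Lemma 2,

$$\|u\|^2\le C\|u\|_{\Omega\setminus Q}^2+C\ell\|u\|(\|f\|+\|u\|).$$

Inserting (15) yields $\|u\|\le C\|u\|_{\Omega\setminus Q}+C\ell\|u\|$. For small ℓ we absorb the last term, and then use (15) again. □

### 6.2. Subproblem solves that stay in a cube

Let $n_0=\lfloor K\ell/1000\rfloor$ and assume $n_0\ge4$. For $0\le n\le n_0/2$, let $\mathcal P_n$ consist of the complex polynomials that have degree at most $5n_0+n$ in each variable and are divisible by $\prod_i(\ell^2-x_i^2)^{n_0-n}$. Define

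$$E_n=\{\operatorname{Re}(p\,e^{iKx_2})\,1_Q:\ p\in\mathcal P_n\}.$$

These real linear spaces increase with $n$. As long as the indices stay at most $n_0/2$, a derivative maps $E_n$ into $E_{n+1}$, and multiplication by a real polynomial of degree $q$ maps it into $E_{n+q}$.

**Lemma 4.** *If $w\in E_n$ and $n+1\le n_0/2$, then $\|\partial_jw\|\le2K\|w\|$ for all $j$, and $\|\partial_2w\|\ge\frac12K\|w\|$.*

*Proof.* Let $p(t)$ have degree at most $\bar n$ and be divisible by $(1-t^2)^r$, where $r\ge2$. Then $p$ is a combination of the associated Legendre functions $P_l^{2r}$, $2r\le l\le\bar n$. Their differential equation and orthogonality give

$$\int_{-1}^1(1-t^2)|p'|^2+4r^2\int_{-1}^1\frac{|p|^2}{1-t^2}\le\bar n(\bar n+1)\int_{-1}^1|p|^2 .$$

The same holds for $p'$ with $r-1$ in place of $r$. By the Cauchy–Schwarz inequality,

$$\|p'\|^2\le\Big(\int(1-t^2)|p'|^2\Big)^{1/2}\Big(\int\frac{|p'|^2}{1-t^2}\Big)^{1/2}\le\frac{\bar n(\bar n+1)}{2(r-1)}\|p\|\,\|p'\| .$$

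Take $\bar n=6n_0$ and $r\ge n_0/2$, and rescale. For $p\in\mathcal P_n$ with $n\le n_0/2$ this gives

$$\|\partial_jp\|_Q\le\frac{75n_0}{\ell}\|p\|_Q\le\frac K{10}\|p\|_Q .$$

Integrating by parts once, we find $|\int_Qp^2e^{2iKx_2}|\le\|p\|_Q^2/10$. Hence $w=\operatorname{Re}(pe^{iKx_2})1_Q$ satisfies

$$0.45\|p\|_Q^2\le\|w\|^2\le0.55\|p\|_Q^2 .$$

The derivative $\partial_jw$ corresponds to the polynomial $\partial_jp$ if $j\ne2$, and to $iKp+\partial_2p$ if $j=2$. Both claims follow. □

The next lemma is the heart of the argument. It shows that a subproblem with data in $E_n$ can be solved very accurately without leaving $Q$.

**Lemma 5.** *Let $1\le\Lambda,R\le1/\nu$ and $q\ge0$. There is a positive integer*

$$n_1\le C(q+1)\big(\sqrt\Lambda+R/K\big)\log(1/\nu\delta)$$

*with the following property. Let $D$ have type $(\Lambda,R)$ and degree $q$ on $Q$, and let $g\in E_n^d$ with $n+n_1\le n_0/2$. Then $Dw=g$ has a δ-solution in $V\cap E_{n+n_1}^d$.*

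*Proof. Step 1: potentials.* For $\phi=(\phi_i)_{i\ne2}$ define a divergence-free field $\mathcal C\phi$ by

$$(\mathcal C\phi)_i=\partial_2\phi_i\quad(i\ne2),\qquad(\mathcal C\phi)_2=-\sum_{i\ne2}\partial_i\phi_i .$$

The adjoint is $(\mathcal C^*g)_i=\partial_ig_2-\partial_2g_i$. For an integer $m$ chosen below, put $n_1=(m+1)(q+4)+3$ and

$$W_j=E_{n+1+j(q+4)}^{d-1},\qquad0\le j\le m+1 .$$

Let $F_0=W_0$, and let $F_j$ be the $L^2$-orthogonal complement of $W_{j-1}$ in $W_j$. Note that $g'=\mathcal C^*g\in F_0$.

Let $\mathsf s$ and $\mathsf n$ be the symmetric and skew parts of $D(\mathcal C\phi,\mathcal C\psi)$, and let $\omega=K^2(\sigma K^2+\alpha)$. On $W_{m+1}$, Lemma 4 gives

$$\frac\omega{16}\|\phi\|^2\le\mathsf s(\phi,\phi)\le C\Lambda\omega\|\phi\|^2,\qquad|\mathsf n(\phi,\psi)|\le C\frac RK\,\omega\|\phi\|\,\|\psi\|. \tag{16}$$

Both forms are represented by differential operators of order at most four with coefficients of degree at most $q$. These operators map $W_j$ into $W_{j+1}$. Hence both forms vanish on $F_i\times F_j$ when $|i-j|\ge2$.

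*Step 2: exponential decay.* Let $\phi\in W_m$ be the Galerkin solution of

$$(\mathsf s+\mathsf n)(\phi,\psi)=(g',\psi)\qquad\forall\psi\in W_m .$$

Write $\phi=\sum_j\phi_j$ with $\phi_j\in F_j$. For $\tau>0$ put $\psi_j=e^{\tau j}\phi_j$ and $\psi=\sum_j\psi_j$. Testing with $\sum_je^{2\tau j}\phi_j$ gives

$$\mathsf s(\psi,\psi)+2(\cosh\tau-1)\sum_{j<m}\mathsf s(\psi_j,\psi_{j+1})+2\sinh\tau\sum_{j<m}\mathsf n(\psi_j,\psi_{j+1})=(g',\psi_0).$$

Choose $\tau=c/(\sqrt\Lambda+R/K)$ with $c$ small. By (16), the left side is then at least $\omega\|\psi\|^2/32$. Therefore

$$\omega\|\phi_m\|\le32e^{-\tau m}\|g'\|. \tag{17}$$

*Step 3: the residual.* Let $w=\mathcal C\phi$. The functional $g-Dw$ is represented by the field

$$\varrho=g+\nabla\cdot(a\nabla w)-\beta\cdot\nabla w-\alpha w .$$

The function $\mathcal C^*\varrho$ lies in $W_{m+1}$ and is orthogonal to $W_m$. Consequently $\|\mathcal C^*\varrho\|^2=-(\mathsf s+\mathsf n)(\phi_m,\mathcal C^*\varrho)$. By (16) and (17),

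$$\|\mathcal C^*\varrho\|\le C\nu^{-1}e^{-\tau m}\|g'\| .$$

Let $\pi=\int_{-\infty}^{x_2}\varrho_2\,dx_2$. The second component of $\nabla\pi-\varrho$ is zero, and the others are $\int_{-\infty}^{x_2}(\mathcal C^*\varrho)_i\,dx_2$. Gradients vanish as functionals on $V$, so Poincaré's inequality gives

$$\|g-Dw\|_{D*}\le C(\sigma+\alpha)^{-1/2}\|\mathcal C^*\varrho\| .$$

On the other hand,

$$\|g'\|^2=(g,\mathcal Cg')\le C\sqrt{\Lambda\omega}\,\|g\|_{D*}\|g'\|,\qquad\Lambda\omega\le\nu^{-3}(\sigma+\alpha).$$

Altogether, $\|g-Dw\|_{D*}\le C\nu^{-5/2}e^{-\tau m}\|g\|_{D*}$. It remains to take $m=\lceil\tau^{-1}\log(C\nu^{-5/2}/\delta)\rceil$. □

### 6.3. The optimal number of rounds

**Theorem 4.** *Let $0\le\gamma\le1$ and fix a sufficiently small ℓ. There are $c,\varepsilon_0,\nu_0>0$, depending only on Ω, $b$ and $Q$, such that for each $\nu\le\nu_0$ some $f\in L^2(\Omega)^d$ has the following property. Let $1\le\Lambda,R\le1/\nu$, $q\ge0$ and $0<\delta\le1/2$. Every decomposition method of type $(\Lambda,R)$, tolerance δ and degree $q$ on $Q$ that guarantees $\|u-\tilde u\|\le\varepsilon_0(\|f\|+\|u\|)$ for this $f$ needs at least*

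$$\frac{c\,k_*}{(q+1)\log(1/\nu\delta)}$$

*rounds in the worst case.*

*Proof.* We first construct $f\in E_0^d$ satisfying (14). Let

$$\chi_0(t)=\sum_{j=n_0}^{3n_0}\binom{4n_0}{j}t^j(1-t)^{4n_0-j},\qquad\chi(x)=\prod_{i=1}^d\chi_0\Big(\frac{x_i+\ell}{2\ell}\Big).$$

Each term of $\chi_0$ has integral $1/(4n_0+1)$ over $[0,1]$. Thus $0\le\chi\le1$ on $Q$ and $\int_Q\chi\ge|Q|/8$. For one of the values $\vartheta\in\{0,\pi/2\}$ we therefore have

$$\int_Q\chi\cos^2(K\varphi_2+\vartheta)\ge|Q|/16 .$$

The function $e^{i(K(\varphi_2-x_2)+\vartheta)}$ has Lipschitz constant at most $CK\ell$ on $Q$. By Jackson's theorem, a polynomial $p$ of degree at most $n_0$ in each variable approximates it uniformly within $CK\ell^2/n_0\le C\ell$. Set

$$f=\operatorname{Re}(\chi p\,e^{iKx_2})\,1_Q\,e_1\in E_0^d,\qquad\Psi(y)=K^{-1}\sin(Ky_2+\vartheta).$$

On $Q$ we have

$$f_1=\chi\cos(K\varphi_2+\vartheta)+O(\ell),\qquad\partial_2(\Psi\circ\varphi)=\cos(K\varphi_2+\vartheta)+O(\ell).$$

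For small ℓ the left side of (14) is thus at least $|Q|/20$. Also $|f|\le2$ and $\Psi^\sharp\le4$, so (14) holds with $c_1=1/480$. We now fix ℓ. By Lemma 3 there is $\varepsilon_0>0$ such that, for all small ν,

$$\|u\|_{\Omega\setminus Q}>\varepsilon_0(\|f\|+\|u\|). \tag{18}$$

Suppose that all answers so far lie in $E_n^d$. After integration by parts, every right hand side (13) of the next round is represented by a field in $E_{n+q+2}^d$. Lemma 5 supplies δ-solutions in $E_{n+q+2+n_1}^d$, provided this index is at most $n_0/2$. We can therefore answer $k$ rounds with fields that vanish outside $Q$ whenever

$$k(n_1+q+2)\le n_0/2 .$$

The output then vanishes outside $Q$, and by (18) it misses the required accuracy. The method thus needs more than $n_0/(2(n_1+q+2))$ rounds. The theorem follows because $n_0\ge cK$ and $K/(\sqrt\Lambda+R/K)=k_*$. □

Theorems 3 and 4 together give the main result.

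**Corollary 1.** *Let $b$ be a polynomial. Fix $\gamma\in(0,1]$, $q\ge2\deg b$ and a sufficiently small $\varepsilon>0$. Let ν be sufficiently small, $2\le\Lambda\le1/\nu$ and $1\le R\le1/\nu$. Consider methods of type $(\Lambda,R)$, tolerance $\nu^2$ and degree $q$ on Ω. The least number $k$ of rounds in which such a method can guarantee $\|u-\tilde u\|\le\varepsilon\|f\|$ for all $f$ satisfies*

$$\frac{c\,k_*}{\log(1/\nu)}\le k\le C\big(k_*+\log(1/\nu)\big),$$

*with $c$ and $C$ independent of ν, Λ and R.*

An example is the recirculating wind $b=\frac12\operatorname{curl}\big((1-x_1^2)(1-x_2^2)\big)$ on $(-1,1)^2$.

**Remark 2.** For polynomial enclosed winds and $\delta=\nu^2$, Theorem 4 limits what can be gained by tuning the splitting of [1]. No choice of splitting parameters $\sigma\ge\sqrt\nu$, even one that changes at every step, guarantees fewer than $c\nu^{-1/2}/\log(1/\nu)$ rounds. In the setting of Corollary 1, polylogarithmically many rounds are possible exactly when Λ or R is within a polylogarithmic factor of $1/\nu$.

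### 6.4. Rough coefficients

We now drop the restriction on the degree, and require instead that the coefficient fields be independent of $f$. A decomposition method is *prescribed, with $k$ solves and width $s$*, if it successively poses the problems

$$D_jw_j=t_jf+\sum_{i<j}L_{ji}w_i,\qquad L_{ji}\in\mathcal L_{ji},\quad j=1,\dots,k .$$

Here each $\mathcal L_{ji}$ is a linear space of local forms of dimension at most $s$. The forms $D_j$ and the spaces $\mathcal L_{ji}$ may depend on $b$, ν and γ, but not on $f$ or the answers. The choice of $t_j$, of $L_{ji}\in\mathcal L_{ji}$, and of the output coefficients remains fully adaptive, as in a Krylov method.

**Theorem 5.** *Let $0\le\gamma\le1$ and fix Λ, R and $s$. There are $c,\varepsilon_0,\nu_0>0$ with the following property. Let $\nu\le\nu_0$ and $0<\delta\le1/2$. If a prescribed method of type $(\Lambda,R)$ and tolerance δ, with $k$ solves and width $s$, guarantees $\|u-\tilde u\|\le\varepsilon_0\|f\|$ for all $f$, then*

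$$k\ge\frac{c\,\nu^{-(d-1)/(2d)}}{\log(1/\delta)\,\log^{1/d}(1/\nu)} .$$

*Proof.* Constants may depend on Λ, R and $s$.

*Step 1: many solutions leave $Q$.* Fix a nonzero $\Psi_0\in C_c^\infty((0,1)^{d-1})$. Let Ψ range over the span of those translates $\Psi_0(Ky-i)$, $i\in\mathbb Z^{d-1}$, that are supported in $(-\ell/4,\ell/4)^{d-1}$. The supports are disjoint, so $K^{1-j}\|\nabla^j\Psi\|\le C\|\partial_{y_2}\Psi\|$ for $0\le j\le3$.

Put $f=1_{Q_{\ell/2}}\operatorname{curl}(\Psi\circ\varphi)$. The map $x\mapsto(x_1,\varphi(x))$ has derivative $I+O(\ell)$. Changing variables gives, for small ℓ,

$$\|\Psi^\sharp\|_{Q_{2\ell}}^2\le C\ell\|\partial_{y_2}\Psi\|^2\le C\|f\|^2 .$$

Hence (14) holds with $c_1$ independent of ℓ. We fix ℓ and apply Lemma 3. This gives a space $\mathcal F$ of sources supported in $\overline Q_{\ell/2}$, of dimension $n\asymp K^{d-1}$, on which

$$\|f\|\le C\|B^{-1}f\|_{\Omega\setminus Q}. \tag{19}$$

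*Step 2: divergence-free cutoffs.* Let $m$ be an integer chosen below, and let $\eta=\ell/(2km)$. Put $Q^i=Q_{\ell/2+i\eta}$, so that $Q^{km}=Q$. The layers $\Sigma_i=Q^i\setminus Q^{i-1}$, $1\le i\le km$, are tiled by at most $(4km)^d$ cubes of side η in total. Let $\chi_i$ be 0 on $Q^{i-1}$, 1 outside $Q^i$, and affine in $|x|_\infty$ on $\Sigma_i$.

Call $v\in V$ *balanced* on $\Sigma_i$ if both $v$ and $v\cdot\nabla\chi_i$ have zero mean on each cube of $\Sigma_i$. In that case Poincaré's inequality gives $\|v\|\le C\eta\|\nabla v\|$ on each cube. A bounded linear right inverse of the divergence [22] provides, on each cube, a field $y\in H_0^1$ with

$$\nabla\cdot y=v\cdot\nabla\chi_i,\qquad\|y\|+\eta\|\nabla y\|\le C\|v\| .$$

Subtracting these fields from $\chi_iv$ defines $\mathcal E_iv\in V$, linearly in $v$. This field vanishes on $Q^{i-1}$, equals $v$ outside $Q^i$, and satisfies

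$$\|\mathcal E_iv\|_{\Sigma_i}\le C\|v\|_{\Sigma_i}\le C\eta\|\nabla v\|_{\Sigma_i},\qquad\|\nabla\mathcal E_iv\|_{\Sigma_i}\le C\|\nabla v\|_{\Sigma_i}. \tag{20}$$

*Step 3: solvers that are local up to finite rank.* Fix $j$ and write $D=D_j$. Let $\mathcal G_j\subset V^*$ consist of the functionals that annihilate every field vanishing on $Q^{(j-1)m}$. Let $\mathcal G_j^0$ be the closed subspace of those $g\in\mathcal G_j$ for which $v=D^{-1}g$ is balanced on $\Sigma_i$ for all $(j-1)m<i\le jm$. The codimensions of $\mathcal G_j^0$ in $\mathcal G_j$ sum to at most $(d+1)(4km)^d$.

For such $g$ and $i$ we have $D(v,\mathcal E_iv)=0$. Let $e_i$ be the integral of $\sum_la\nabla v_l\cdot\nabla v_l+\alpha|v|^2$ over $\Omega\setminus Q^i$. The fields $v-\mathcal E_iv$ and $\mathcal E_iv$ overlap only on $\Sigma_i$, so (20) gives

$$e_i\le\|\mathcal E_iv\|_D^2=-D(v-\mathcal E_iv,\mathcal E_iv)\le C(e_{i-1}-e_i).$$

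Thus $e_i$ decays geometrically. Since $\|v\|_D\le\|g\|_{D*}$, we obtain

$$\|D\mathcal E_{jm}v\|_{D*}\le C\|\mathcal E_{jm}v\|_D\le Ce^{-cm}\|g\|_{D*}.$$

Choose $m\le C\log(1/\delta)$ so that $Ce^{-cm}\le\delta$. Let $\Pi_j$ be the projection onto $\mathcal G_j^0$ that is orthogonal for $\|\cdot\|_{D*}$, and define

$$A_j=D^{-1}-\mathcal E_{jm}D^{-1}\Pi_j .$$

This linear operator is independent of $f$ and returns a δ-solution for every right hand side. It maps $\mathcal G_j^0$ to fields that vanish outside $Q^{jm}$. We answer the $j$th problem with $A_j$.

*Step 4: few parameters determine the output outside $Q$.* Fix a basis of a complement of $\mathcal G_j^0$ in each $\mathcal G_j$. For $f\in\mathcal F$ we inductively split $w_j=w_j'+w_j''$, with $w_j'=0$ outside $Q^{jm}$. The functional $t_jf+\sum_{i<j}L_{ji}w_i'$ lies in $\mathcal G_j$. Write it as $g_j^0+g_j^1$, with $g_j^0\in\mathcal G_j^0$ and $g_j^1$ in the complement, and set

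$$w_j'=A_jg_j^0,\qquad w_j''=A_j\Big(g_j^1+\sum_{i<j}L_{ji}w_i''\Big).$$

Take as parameters the coordinates of all $g_j^1$, the coordinates of all $L_{ji}$, and the output coefficients. Their number is

$$p\le(d+1)(4km)^d+sk^2+k\le C(km)^d .$$

Outside $Q$, the output $\tilde u$ is a polynomial of degree at most $k+1$ in these parameters. The polynomial itself does not depend on $f$.

*Step 5: counting.* Let $z_1,\dots,z_n$ be an orthonormal basis of the restrictions of $B^{-1}\mathcal F$ to $\Omega\setminus Q$. By (19), for each $\varsigma\in\{\pm1\}^n$ there is $f\in\mathcal F$ with $\|f\|\le C\sqrt n$ whose solution equals $\sum_i\varsigma_iz_i$ outside $Q$. For small $\varepsilon_0$ the corresponding output satisfies

$$\sum_i|(\tilde u,z_i)-\varsigma_i|^2\le n/10 .$$

The signs of the numbers $(\tilde u,z_i)$ therefore differ from ς in at most $n/10$ places. Since $\sum_{i\le n/10}\binom ni\le2^{n/2}$, at least $2^{n/2}$ distinct sign vectors occur.

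Warren's theorem [20], in the form that allows zero signs [24], states that $n$ real polynomials of degree at most $k+1$ in $p\le n$ variables have at most $(8e(k+1)n/p)^p$ sign vectors. We may assume $k\le n$, since otherwise the claim is immediate. It follows that $p\ge cn/\log(1/\nu)$, which also holds trivially if $p>n$. Hence

$$(km)^d\ge c\,\nu^{-(d-1)/2}/\log(1/\nu),$$

and the theorem follows from $m\le C\log(1/\delta)$. □

## 7. Conclusions

For enclosed polynomial winds and fixed positive reaction, the best decomposition method of bounded degree takes $(\sqrt{\nu\Lambda}+\nu R)^{-1}$ rounds, up to logarithms. A large Péclet number must therefore reappear in the number of rounds, in the Péclet number of the subproblems, or in their anisotropy. The last option is fully effective: symmetric streamline-diffusion subproblems give a solver whose iteration count grows only logarithmically in $1/\nu$.

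We count subproblem solves and make no claim about the arithmetic cost of an anisotropic solve. The lower bounds concern the continuous problem with inexact solves and local coupling, so they do not restrict methods that also use characteristics, downwind sweeps or coarse-grid solves. They include the steady case $\gamma=0$, where we have not proved a matching upper bound. We also have not shown that the exponent in Theorem 5 is sharp.
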